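# The Price of a Small Junction Tree in Differentially Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms such as AIM measure only marginals that fit in a junction tree of bounded size $S$, so most of a large workload is never measured. We ask how much of the workload these measurements determine. For every workload, we characterize the answer up to a square by the value of one linear program. For all $k$-way marginals on $d$ binary attributes and $d^2\le S\le 2^{cd}$, the answer is error $\Theta(1/\sqrt{\log S})$. A random, data-independent selection forces *every* consistent dataset to be this accurate, and in the worst case no selection makes the maximum-entropy model more accurate. We also determine the answer for random pair workloads. On sparse ones, AIM's rule of measuring only subsets of workload queries raises the required capacity from linear in $d$ to exponential in $d$.

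## 1 Introduction

Many successful mechanisms for private synthetic data select some marginals, measure them with noise, and fit a graphical model. The cost of fitting is governed by the size of a junction tree. AIM, due to McKenna, Mullins, Sheldon, and Miklau [1], therefore places a hard cap on that size. It also requires each measured marginal to be a subset of a workload query.

Under the cap, most queries of a large workload are *unsupported*: no measured marginal contains them. A larger privacy budget does not change this. Measurements sometimes determine unsupported marginals anyway, as in the example of three perfectly correlated attributes in [1].

For general data, this looks hopeless. Suppose the data is uniform and no measurement contains both $i$ and $j$. Overwriting $x_j$ with $x_i$ changes no measurement and ruins the marginal on $\{i,j\}$. However, AIM is judged by its *average* error, which leads to our question: **do the marginals that fit under the cap determine, on average, the marginals that do not?** We show that they can. Although any one unsupported pair can be ruined, a suitable selection makes it impossible to ruin many at once.

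Our contributions are as follows.

1. In Section 4, we characterize, for every workload, the error that a capacity allows one to guarantee. Selecting with full knowledge of the data can at best square this error. We also give an explicit selection and a private mechanism for all $k$-way marginals.
2. In Section 5, we prove matching lower bounds, both for the worst consistent model and for the model that Private-PGM outputs. They are unconditional and allow measurements of any order.
3. In Section 6, we find the exact rate for random pair workloads and show that measuring *outside* the workload can save exponential capacity.

## 2 Background

Throughout, $c$ and $C$ denote small and large positive absolute constants.

### 2.1 Data, Marginals, and Workloads

**Data.** Records lie in $\Omega=\Omega_1\times\dots\times\Omega_d$, where $2\le|\Omega_i|\le q$. Binary attributes take values $\pm1$. We identify a dataset of $N$ records with its empirical distribution $P$, and allow arbitrary distributions in definitions.

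**Marginals.** For $r\subseteq[d]$, the marginal $P_r$ is the law of $x_r$. It has $n_r$ cells.

**Workload.** A workload $W$ is a collection of sets $r$ with weights $c_r>0$ summing to one. Its downward closure $W_+$ consists of all subsets of these sets. ALL-$k$WAY weights all $k$-sets equally. We write
$$\mathrm{Err}(P,Q)=\sum_r c_r\|P_r-Q_r\|_1,\qquad \mathrm{MSE}(P,Q)=\sum_r c_r\|P_r-Q_r\|_2^2 .$$
The first is AIM's metric. With $\bar n=\sum_r c_rn_r$, Cauchy–Schwarz gives $\mathrm{Err}^2\le\bar n\,\mathrm{MSE}$.

### 2.2 Differential Privacy

We treat $N$ as public, and neighboring datasets differ in one record. Releasing $P_r+\mathcal N(0,\sigma^2\mathbb I)$ satisfies $\rho$-zero-concentrated differential privacy (zCDP) with $\rho=1/(N\sigma)^2$. These costs add under composition [17].

### 2.3 Private-PGM

**Junction trees.** A *selection* $\mathcal M$ is a collection of attribute sets. A junction tree for $\mathcal M$ is a tree of attribute sets, called bags, with two properties. Every attribute and every $r\in\mathcal M$ lies in some bag, and the bags containing any given attribute are connected. Its size is the total number of cells in its bags. A pair is *covered* if it lies in a bag.

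Let $\mathcal F_S$ be the family of selections having a junction tree of size at most $S$. Let $\mathcal F_S^+$ consist of those contained in $W_+$, which includes every selection available to AIM. We assume $\mathcal F_S$ is nonempty, so $d\le S$. Bags have at most $w=\lfloor\log_2S\rfloor$ attributes.

Root the tree and order the attributes by first appearance in a top-down traversal. Let $\mathrm{pa}(i)$ be the set of earlier attributes in the highest bag containing $i$. By connectivity, any earlier attribute that shares a bag with $i$ lies in that highest bag. Hence
$$\text{every nonempty subset of a bag lies in }\{i\}\cup\mathrm{pa}(i),\text{ where } i\text{ is its last attribute.}\tag{1}$$
This applies to each $\mathrm{pa}(i)$, so by induction $P^{\rm tree}(x)=\prod_iP(x_i\mid x_{\mathrm{pa}(i)})$ agrees with $P$ on every bag. Also, at most $wd$ pairs are covered.

**Estimation.** Given exact measurements, Private-PGM [2] returns $\hat P_{\mathcal M}$, the maximum-entropy distribution that agrees with $P$ on $\mathcal M$.

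## 3 Prior Work on Unsupported Marginals

We first state the problem formally. The *ambiguity* left by $\mathcal M$ at tolerance $\eta\ge0$ is
$$\mathrm{amb}_\eta(P,\mathcal M)=\max\{\mathrm{Err}(P,Q):\|P_r-Q_r\|_1\le\eta\text{ for all }r\in\mathcal M\}.$$

**Problem 1 (Price of Capacity).** For a workload $W$ and a family $\mathcal F$ of selections, determine
$$\begin{aligned}
\mathrm{PGM}(\mathcal F)&=\sup_P\min_{\mathcal M\in\mathcal F}\mathrm{Err}(P,\hat P_{\mathcal M}),\\
\mathrm{Aware}_\eta(\mathcal F)&=\sup_P\min_{\mathcal M\in\mathcal F}\mathrm{amb}_\eta(P,\mathcal M),\\
\mathrm{Oblivious}_\eta(\mathcal F)&=\inf_\pi\sup_P\ \mathbb E_{\mathcal M\sim\pi}\,\mathrm{amb}_\eta(P,\mathcal M),
\end{aligned}$$
where $\pi$ ranges over distributions on $\mathcal F$.

Clearly $\mathrm{PGM}\le\mathrm{Aware}_\eta\le\mathrm{Oblivious}_\eta$. We know of no earlier study of these quantities. The closest work falls into four groups.

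**Treewidth in synthetic data.** McKenna et al. [1] vary the capacity experimentally. They also bound unsupported marginals after a run, but only marginals that were candidates in some round, and with no promise that the bounds are small. Ghazi et al. [3] obtain optimal maximum error in time exponential in the treewidth of the *entire* workload, which is $\Omega(d)$ for ALL-$k$WAY. PRIME [4] avoids junction trees by restricting the support, with a guarantee that depends on the quality of that support.

**Average error.** Efficient private synthetic data cannot preserve every 2-way marginal if one-way functions exist [5]. The table lists what is known to suffice for average error $\alpha$ on ALL-$k$WAY, with $k$ and the privacy parameters fixed and logarithms omitted.

| Mechanism | Synthetic data | Time | Records |
|---|---|---|---|
| Projection [8]; Ghazi et al. [3] | yes | exponential in $d$ | $\sqrt d/\alpha^2$ |
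| Dwork, Nikolov, Talwar [7] | no | polynomial | $d^{\lceil k/2\rceil/2}/\alpha^2$ |
| Boedihardjo, Strohmer, Vershynin [6] (pure DP) | yes | $\mathrm{poly}(d,N)$ | superlinear in $d$, exponential in $1/\alpha^2$ |
| Theorem 3 | yes | $Nd\,\mathrm{poly}(1/\alpha)+d\,2^{O(1/\alpha^2)}$ | $\sqrt d/\alpha^2$ |

**Correlation rounding.** Conditioning on at most $w$ random attributes makes the others nearly independent on average [9]. This implies error $O(1/\sqrt w)$ for the maximum-entropy model when full $(w+1)$-way tables are measured. Those tables are not candidates for AIM, and the argument says nothing about other consistent datasets. Jain, Koehler, and Risteski [10] show that the rate is tight for conditioning on a single set. Our lower bounds cover all junction trees.

**Bounds from marginals.** Dobra and Fienberg [11] give sharp bounds on single cells of a table from the marginals of a junction tree. Bounds on one expectation at a time cannot capture our question, as the overwriting example shows.

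**Borrowed ideas.** We use the duality between moment matching and sandwiching polynomials [12], the kernel expression for squared distance [21], and linearization at a random sample [13]. The noise analysis follows [7, 8]. Theorem 4 uses the random orthogonal representations of [14], and Lemma 2 uses a Rademacher argument familiar from matrix completion [20].

## 4 Sandwiches: A Characterization for Every Workload

We view the workload as a function on sets of attributes,
$$W(A)=\sum_rc_r\mathbf 1[r\subseteq A].$$
Call $F$ *$\mathcal M$-local* if $F(A)=\text{const}+\sum_{r\in\mathcal M}f_r(A\cap r)$. Let $\|F\|$ be the least value of $\sum_r\|f_r\|_\infty$ over such representations.

**Definition 1 (Sandwich).** A sandwich on $\mathcal M$ is a pair of $\mathcal M$-local functions with $L\le W\le U$ everywhere. Its *gap* is
$$G(A)=U(A)-L(A)+\eta(\|U\|+\|L\|).$$
Let $\gamma_\eta(\mathcal F)$ be the infimum of $\max_A\mathbb E\,G(A)$ over finitely supported random choices of $\mathcal M\in\mathcal F$ and a sandwich on $\mathcal M$.

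The inequalities must hold for all $A$ simultaneously, while the gap need only be small in expectation for each fixed $A$. No dataset appears in the definition.

**Theorem 1 (Characterization).** For every workload, every nonempty family $\mathcal F$, and every $\eta\ge0$,
$$\gamma_\eta\le\mathrm{Aware}_\eta\le\mathrm{Oblivious}_\eta\le\sqrt{2\bar n\gamma_\eta}.$$
In particular, $\mathrm{Aware}_\eta\ge\mathrm{Oblivious}_\eta^2/(2\bar n)$.

*Proof.* We begin with the upper bound. For independent $x\sim P$ and $x'\sim Q$, write $F[P,Q]=\mathbb E\,F(\{i:x_i=x'_i\})$. The records agree on $r$ with probability $\langle P_r,Q_r\rangle$, so
$$\mathrm{MSE}(P,Q)=W[P,P]+W[Q,Q]-2W[P,Q]\le U[P,P]+U[Q,Q]-2L[P,Q].\tag{2}$$
Suppose $\|P_r-Q_r\|_1\le\eta$ on $\mathcal M$. For local $F$, changing one argument of $F[\cdot,\cdot]$ from $Q$ to $P$ changes the value by at most $\eta\|F\|$. Doing this twice for $U$ and once for $L$ gives
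$$\mathrm{MSE}(P,Q)\le2G[P,P].\tag{3}$$
Thus $\mathrm{amb}_\eta(P,\mathcal M)^2\le2\bar nG[P,P]$. For a random sandwich, $\mathbb E\,G[P,P]\le\max_A\mathbb E\,G(A)$, and Jensen's inequality finishes the bound.

For the lower bound, the minimax theorem gives a distribution $\mu$ on subsets of $[d]$ such that $\mathbb E_\mu G\ge\gamma_\eta$ for every sandwich on every $\mathcal M\in\mathcal F$. Fix two values of each attribute, and use them to identify subsets with records.

Fix $\mathcal M$. Call a distribution $\nu$ on subsets feasible if $\|\nu_r-\mu_r\|_1\le\eta$ on $\mathcal M$. The infimum of $\mathbb E_\mu F-\mathbb E_\nu F+\eta\|F\|$ over local $F$ is $0$ for feasible $\nu$ and $-\infty$ otherwise. Applying minimax again,
$$\max_{\nu\text{ feasible}}\mathbb E_\nu W=\inf_F\Big(\max_A(W-F)(A)+\mathbb E_\mu F+\eta\|F\|\Big)=\inf_{U\ge W}\big(\mathbb E_\mu U+\eta\|U\|\big).$$
In the same way, the minimum equals $\sup_{L\le W}(\mathbb E_\mu L-\eta\|L\|)$. The maximum and minimum therefore differ by at least $\gamma_\eta$, so some feasible $\nu$ satisfies
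$$\gamma_\eta/2\le|\mathbb E_\nu W-\mathbb E_\mu W|\le\sum_rc_r\big|\nu(r\subseteq A)-\mu(r\subseteq A)\big|\le\mathrm{Err}(\mu,\nu)/2.\qquad\square$$

Exchanging $P$ and $Q$ in (3) gives an error bound that can be computed from the output.

**Corollary 1 (Error Certificate).** If synthetic data $Q$ satisfies $\|P_r-Q_r\|_1\le\eta$ on $\mathcal M$, then $\mathrm{Err}(P,Q)\le\sqrt{2\bar nG[Q,Q]}$ for all sandwiches on $\mathcal M$ simultaneously.

Simultaneous confidence bounds for the supported marginals thus extend to the whole workload at no privacy cost. The sandwich may be chosen after seeing $Q$.

**Hub and Blocks.** Fix $2\le k\le d$ and an integer $1\le b\le d$. Draw a uniformly random *hub* $H$ of $b$ attributes. Independently, shuffle $[d]$ and cut it into $\lceil d/b\rceil$ *blocks* of size at most $b$. Select all sets of at most $k$ attributes that lie in $H\cup B$ for some block $B$. The sets $H\cup B$, arranged in a path, form a junction tree of size at most $dq^{2b}$.

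**Theorem 2.** On ALL-$k$WAY, this selection lies in $W_+$, and for every $P$,
$$\mathbb E\,\mathrm{amb}_\eta(P,\mathcal M)\le k\sqrt{2q^k(1/b+3\eta)}.$$

*Proof.* Let $R$, $R_H$, and $R_B$ be the fractions of $[d]$, $H$, and $B$ that lie in $A$. Comparing sampling with and without replacement gives $R^k-\binom k2/d\le W(A)\le R^k$. Put
$$T=(1-k)R_H^k+kR_H^{k-1}R,\qquad V=\sum_B\frac{|B|}d(R_B-R_H)^2 .$$
Here $T$ is the tangent to $R^k$ at $R_H$. By convexity, Taylor's theorem, and Jensen's inequality,
$$T\le R^k\le T+\tbinom k2(R-R_H)^2\le T+\tbinom k2V .$$
So $L=T-\binom k2/d$ and $U=T+\binom k2V$ satisfy $L\le W\le U$.

Expand both in the indicators $\mathbf 1[r\subseteq A]$. A term of $T$ involves at most $k-1$ hub attributes and one other attribute. A term of $V$ involves at most two attributes of a single $H\cup B$. Both functions are therefore local. The absolute coefficients sum to at most $2k-1$ in $T$ and at most $4$ in $V$. The nonconstant coefficients of $U$ and $L$ together thus have absolute sum at most $2(2k-1)+4\binom k2\le3k^2$.

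For fixed $A$, the variables $R_H$ and $R_B$ are independent with mean $R$. Their variances are at most $1/(4b)$ and $1/(4|B|)$. Hence
$$\mathbb EV\le\frac1{4b}+\frac{\lceil d/b\rceil}{4d}\le\frac3{4b},\qquad\text{so}\qquad\mathbb E(U-L)(A)\le\frac{k^2}b.$$
The claim follows from (3). $\square$

The same proof covers the TARGET workload of [1]. Multiply the sandwich for pairs of the other attributes by the indicator of the target, and add the target to every bag.

**A Private Mechanism.** Let $u_r$ and $l_r$ be the coefficients of $U$ and $L$ above. For $r\ne\emptyset$, put $a_r=|u_r|+|l_r|$ and $g_r=u_r-l_r$. Then $\Lambda=\sum_ra_r\le3k^2$.

> **Algorithm 1.**
> 1. **Select** a random hub and blocks.
> 2. **Measure** $y_r=P_r+\mathcal N(0,\sigma_r^2\mathbb I)$ with $\sigma_r^2=\Lambda/(\rho N^2a_r)$, for each $r$ with $a_r>0$.
> 3. **Generate** $\hat Q$ minimizing $\sum_ra_r\|Q_r-(1-g_r/a_r)y_r\|_2^2$ to within $\tau$.

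Step 3 is the usual Private-PGM problem, applied to rescaled measurements.

**Theorem 3.** Algorithm 1 is $\rho$-zCDP, and on ALL-$k$WAY,
$$\mathbb E\,\mathrm{MSE}(P,\hat Q)\le\frac{2k^2}b+\frac{12k^2\sqrt{2\ln|\Omega|}}{N\sqrt\rho}+\tau .$$

*Proof.* The privacy costs sum to $\sum_r\rho a_r/\Lambda=\rho$. By (2) and $u_r\le a_r$,
$$\mathrm{MSE}(P,Q)\le\Phi(Q):=\sum_ra_r\|P_r-Q_r\|_2^2+2(U-L)[P,Q].$$
Up to a term independent of $Q$, the objective in Step 3 is $\Phi(Q)-2Z(Q)$, where $Z(Q)=\sum_r(a_r-g_r)\langle y_r-P_r,Q_r\rangle$. Hence
$$\Phi(\hat Q)\le\Phi(P)+2Z(\hat Q)-2Z(P)+\tau.$$
We have $\mathbb E\Phi(P)\le2k^2/b$ and $\mathbb EZ(P)=0$. The linear function $Z$ is maximized at a point mass. Given the selection, its value at each point mass is a centered Gaussian with variance at most $4\Lambda^2/(\rho N^2)$. So $\mathbb EZ(\hat Q)\le6k^2\sqrt{2\ln|\Omega|}/(N\sqrt\rho)$. $\square$

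Running $b$ Frank–Wolfe steps achieves $\tau=O(k^2/b)$ [18]. Each step is a dynamic program on the junction tree and adds one weighted record. For fixed $k$ and $q$, taking $b=\Theta(1/\alpha^2)\le d$ gives the last row of the table in Section 3.

## 5 Limits of Bounded Capacity

We now turn to lower bounds, and attributes are binary from here on. In the easier case we may choose any consistent model. In the harder case we must show that the maximum-entropy model itself errs.

We use two standard facts. First, $\|P_{ij}-Q_{ij}\|_1\ge|\mathbb E_Px_ix_j-\mathbb E_Qx_ix_j|$. Second, the signs of two centered jointly Gaussian variables with correlation $z$ have correlation $\frac2\pi\arcsin z$.

**The Easy Case: Arbitrary Consistent Models.** For a workload of pairs, let $\beta$ be the least weight left uncovered by a junction tree of size at most $S$.

**Theorem 4.** For every weighted workload of pairs,
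$$\frac{\beta}{7\sqrt{\log_2S}}\le\mathrm{Aware}_0(\mathcal F_S)\le2\beta .$$

*Proof.* For the upper bound, measure the bags of the best tree. For the lower bound, let $P$ be uniform and fix any tree of size at most $S$. In attribute order, draw $e_i$ uniformly among the unit vectors of $\mathbb R^{3w}$ orthogonal to $\{e_l:l\in\mathrm{pa}(i)\}$. Let $Q$ be the law of $(\mathrm{sign}\langle e_i,g\rangle)_i$ for a standard Gaussian $g$. By (1), the vectors of each bag are orthonormal, so $Q$ agrees with $P$ on every bag.

Each vector is drawn from a subspace of dimension between $2w$ and $3w$. Hence $\mathbb E\langle e_l,e_j\rangle^2\le1/(2w)$ whenever $l\ne j$. Take an uncovered pair with $j$ earlier than $i$, and let $e_j^\perp$ be the component of $e_j$ orthogonal to the vectors of $\mathrm{pa}(i)$. These vectors are orthonormal and $j\notin\mathrm{pa}(i)$, so $\mathbb E\|e_j^\perp\|\ge\mathbb E\|e_j^\perp\|^2\ge1/2$.

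A coordinate of a uniform unit vector in $\mathbb R^n$ has mean absolute value at least $\sqrt{2/(\pi n)}$. The expected error on the pair is therefore at least $\frac2\pi\cdot\frac12\sqrt{2/(3\pi w)}\ge1/(7\sqrt w)$. Summing over uncovered pairs proves the claim. $\square$

**The Hard Case: The Maximum-Entropy Model.** Private-PGM recovers the uniform distribution perfectly, so we need a different instance. It must defeat all junction trees at once.

**Theorem 5.** Let $W$ be uniform on the edges $E$ of a graph with maximum degree at most $\Delta$ and $|E|\ge d\Delta/20$. Suppose no junction tree of size at most $S$ covers more than $c|E|$ edges. Then
$$\mathrm{PGM}(\mathcal F_S)\ge\frac c{\sqrt{\min(\Delta,\log S)}} .$$

The proof is in Appendix A. We construct data whose correlations cannot be reproduced without losing $\Omega(d)$ entropy. We then show that every small junction tree is consistent with a much smaller loss.

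**Combining the Bounds.**

**Corollary 2 (Capacity Law).** Fix $k\ge2$ and let $d^2\le S\le2^{cd}$. On ALL-$k$WAY, each of $\mathrm{PGM}$, $\mathrm{Aware}_0$, and $\mathrm{Oblivious}_0$ is $\Theta(1/\sqrt{\log S})$, for both $\mathcal F_S$ and $\mathcal F_S^+$.

*Proof.* For the upper bound, apply Theorem 2 with $b=\lfloor\frac14\log_2S\rfloor$. Marginalization contracts $L_1$ distance, so the error on ALL-$k$WAY is at least the error on ALL-2WAY. Theorem 5 applies to the complete graph because at most $wd$ pairs are covered. $\square$

Here $\gamma_0=O(1/\log S)$, so the square root in Theorem 1 cannot be removed.

## 6 Random Workloads

On ALL-$k$WAY, restricting to the downward closure costs only a constant factor in error. Sampled workloads behave very differently.

**Theorem 6.** Let $C\le\Delta\le d$. Include each pair in $W$ independently with probability $\Delta/d$, with equal weights. With probability at least $3/4$, all of the following hold.

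1. For every $b\le d$ and every $P$, the hub-and-blocks selection with $k=2$ has $\mathbb E\,\mathrm{amb}_0(P,\mathcal M)\le C(1/\sqrt b+1/\sqrt\Delta)$.
2. For $d^2\le S\le2^{cd}$, each of $\mathrm{PGM}(\mathcal F_S)$, $\mathrm{Aware}_0(\mathcal F_S)$, and $\mathrm{Oblivious}_0(\mathcal F_S)$ is $\Theta\big(1/\sqrt{\min(\Delta,\log S)}\big)$.
3. For $S\le2^{cd/\Delta^2}$, we have $\mathrm{PGM}(\mathcal F_S^+)\ge c$.

The proof is in Appendix B. To compare the first and third parts, fix a small $\alpha$ and take $\Delta$ and $b$ of order $1/\alpha^2$.

**Corollary 3 (Price of the Downward Closure).** For every small $\alpha>0$ and all large $d$, some workload of pairs has the following two properties. A data-independent selection of pairs with capacity $d\,2^{O(1/\alpha^2)}$ guarantees expected error $\alpha$. Selections from $W_+$ need capacity $2^{\Omega(\alpha^4d)}$ to bring the worst-case error of Private-PGM below an absolute constant.

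The second property holds for any quality score and any number of rounds, even with exact measurements. The hard data is an ordinary one-factor model.

The hard distributions in Theorems 5 and 6 have full support, where the maximum-entropy model depends continuously on the marginals. The bounds therefore persist for large finite datasets and small noise.

## 7 Discussion and Limitations

A small junction tree can determine far more of a workload than it contains. The number $\gamma$ governs how much, and the most informative marginals need not belong to the workload. Several limitations remain.

***Constants and domain sizes.*** Our bounds are asymptotic and are not numerically informative at AIM's default capacity. We report no experiments, and we have not determined the sharp dependence on $k$ and $q$.

***Finding a selection.*** The program defining $\gamma$ is exponentially large. We do not know how to approximate it efficiently for general workloads, and we do not show that AIM's greedy rule finds a good selection.

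***Scope of the lower bounds.*** They concern what measured marginals imply and what maximum entropy infers from them. They do not apply to every model with $S$ parameters. They are also worst-case, and data-aware selection may help much more on particular datasets.

## A Proof of Theorem 5

Let $h(x,x')$ denote Hamming distance. Let $\mathrm{KL}(Q)=d\ln2-\text{entropy}(Q)$ be the divergence from the uniform distribution. We use three published results.

- **Transportation [15].** Any $x\sim Q$ can be coupled with a uniform $x'$ so that $\mathbb E\,h(x,x')\le\sqrt{d\,\mathrm{KL}(Q)/2}$.
- **Signings [16].** A bipartite graph of maximum degree at most $\Delta$ has a signed adjacency matrix of operator norm at most $2\sqrt\Delta$.
- **Gaussian concentration [19].** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. An $n\times m$ standard Gaussian matrix has norm above $\sqrt n+\sqrt m+s$ with at most the same probability.

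*Proof of Theorem 5.* Take a bipartite subgraph $E'$ with $|E'|\ge|E|/2\ge d\Delta/40$. Take $m$, $y$, $\phi$, $\lambda$, and $\kappa$ from Lemma 1 below, and let $P$ be the law of $x=\mathrm{sign}(y)$.

Fix $\mathcal M\in\mathcal F_S$ and a junction tree for it. The distribution $P^{\rm tree}$ is consistent with the measurements, and each $x_i$ is unbiased. So by data processing and (iii),
$$\mathrm{KL}(\hat P_{\mathcal M})\le\mathrm{KL}(P^{\rm tree})=\sum_iI(x_i;x_{\mathrm{pa}(i)})\le\kappa d .$$
The function $\phi$ has mean zero under the uniform distribution. Transportation, (ii), and Jensen's inequality give
$$\mathbb E_{\hat P_{\mathcal M}}\phi\le30\kappa^{1/4}\frac{d\Delta}{\sqrt m}=\frac\lambda2\cdot\frac{d\Delta}{\sqrt m}.$$
By (i), $|E|\cdot\mathrm{Err}(P,\hat P_{\mathcal M})\ge\mathbb E_P\phi-\mathbb E_{\hat P_{\mathcal M}}\phi\ge\lambda d\Delta/(2\sqrt m)$. Since $|E|\le d\Delta/2$, the error is at least $\lambda/\sqrt m$. $\square$

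**Lemma 1.** Let $\lambda=10^{-7}$, $\kappa=(\lambda/60)^4$, and $m=\min(\Delta,\lceil C\log_2S\rceil)$. There are a nondegenerate centered Gaussian vector $y$ and a function $\phi(x)=\sum_{ij\in E'}J_{ij}x_ix_j$ with $|J_{ij}|\le1$ such that:

- (i) $\mathbb E\,\phi(\mathrm{sign}\,y)\ge\lambda d\Delta/\sqrt m$;
- (ii) $|\phi(x)-\phi(x')|\le30\Delta\sqrt{d\,h(x,x')/m}$ for all $x,x'$;
- (iii) $\sum_iI(y_i;y_{\mathrm{pa}(i)})\le\kappa d$ for every junction tree of size at most $S$.

*Proof.* **Case $m=\Delta$.** Let $J$ be a signed adjacency matrix of $E'$ with $\|J\|\le2\sqrt\Delta$. Give $y$ the covariance $\Sigma=\mathbb I+J/(4\sqrt\Delta)\succeq\mathbb I/2$.

Each edge contributes at least $1/(2\pi\sqrt\Delta)$, which proves (i). For (ii),
$$|\phi(x)-\phi(x')|=\tfrac12|(x-x')^\top J(x+x')|\le4\sqrt{\Delta d\,h(x,x')}.$$
For (iii), let $t_i\le\Delta$ count the $E'$-neighbors of $i$ in $\mathrm{pa}(i)$. Principal submatrices of $\Sigma$ have inverses of norm at most 2, so $\mathrm{Var}(y_i\mid y_{\mathrm{pa}(i)})\ge1-t_i/(8\Delta)$. Hence $I(y_i;y_{\mathrm{pa}(i)})\le t_i/(8\Delta)$. By hypothesis $\sum_it_i\le cd\Delta/2$, which suffices when $c\le16\kappa$.

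**Case $m<\Delta$.** Draw independent $v_i\sim\mathcal N(0,\mathbb I_m)$. Given these vectors, set
$$y_i=\langle v_i,g\rangle/\sqrt m+\xi_i,\qquad J_{ij}=\mathrm{clip}_{[-1,1]}\big(\langle v_i,v_j\rangle/\sqrt m\big),$$
where $g$ and $\xi$ are independent standard Gaussian vectors. We show that (i) holds with probability at least $1/64$, while (ii) and (iii) each fail with probability at most $0.002$.

*(i).* The correlation of $y_i$ and $y_j$ is $\langle v_i,v_j\rangle/\sqrt{(m+\|v_i\|^2)(m+\|v_j\|^2)}$. It has the sign of $J_{ij}$, so every edge contributes a nonnegative amount.

Call an edge good if $|\langle v_i,v_j\rangle|\ge\sqrt m/2$ and $\|v_i\|^2,\|v_j\|^2\le64m$. The inner product has second moment $m$ and fourth moment $3m(m+2)\le9m^2$. By the Paley–Zygmund and Markov inequalities, an edge is good with probability at least $1/16-2/64=1/32$. So with probability at least $1/64$, at least $|E'|/64$ edges are good. Each good edge contributes at least $1/(130\pi\sqrt m)$, which gives (i).

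*(ii).* For $i$ on the left side of $E'$, let $V_i$ be the matrix whose rows are the vectors of its neighbors. With probability at least $1-2de^{-m/2}\ge0.999$, every $\|V_i\|$ is at most $\sqrt\Delta+2\sqrt m\le3\sqrt\Delta$. Condition on right-side vectors with this property.

Fix $x$ and $x'$, and put $t_{ij}=x_ix_j-x_i'x_j'$, so that $\sum_{E'}t_{ij}^2\le4\Delta h(x,x')$. The difference $\phi(x)-\phi(x')=\sum t_{ij}J_{ij}$ is an odd function of the left-side vectors, so it has mean zero. Its gradient in $v_i$ has squared norm at most $(9\Delta/m)\sum_jt_{ij}^2$. Its Lipschitz constant is therefore at most $6\Delta\sqrt{h(x,x')/m}$. Apply concentration with $s=5\sqrt d$ and take a union bound over the $4^d$ pairs.

*(iii).* Let $\Pi_i$ be the projection onto the span of $\{v_j:j\in\mathrm{pa}(i)\}$. The vector $y_{\mathrm{pa}(i)}$ is a function of $\Pi_ig$ and independent noise, so
$$I(y_i;y_{\mathrm{pa}(i)})\le I(y_i;\Pi_ig)=\tfrac12\ln\frac{m+\|v_i\|^2}{m+\|v_i\|^2-\|\Pi_iv_i\|^2}\le\frac{\|\Pi_iv_i\|^2}{2m}.$$
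Fix an order and parent sets. Given the earlier vectors, $\|\Pi_iv_i\|^2$ is chi-squared with at most $w$ degrees of freedom. Hence $\mathbb E\exp\big(\frac14\sum_i\|\Pi_iv_i\|^2\big)\le2^{wd/2}\le S^{d/2}$.

By (1), each $\mathrm{pa}(i)$ is empty or is a subset of $\{j\}\cup\mathrm{pa}(j)$ for an earlier $j$. There are thus at most $d^d(d2^w)^d\le S^{3d}$ choices of order and parent sets. By Markov's inequality and a union bound, (iii) fails with probability at most $S^{7d/2}e^{-\kappa md/2}$. This is below $0.001$ for large $C$. $\square$

## B Proof of Theorem 6

Let $E$ be the random edge set, and let $\mathrm{Err}_{\rm all}$ denote the error on ALL-2WAY. Put $\epsilon=c_*/40$, where $c_*$ is the constant of Theorem 5. Take $\Delta$ large enough that $\epsilon\Delta\ge2$. We work on the event of Lemma 2 below.

*Proof of part 1.* Combine Theorem 2 with Lemma 2(a). $\square$

*Proof of part 2.* The upper bound is part 1 with $b=\lfloor\frac14\log_2S\rfloor$. For the lower bound, we may assume $3w\le\epsilon^2d/200$. By Lemma 2(c) and Lemma 3, every junction tree of size at most $S$ covers at most $4\epsilon\Delta d=c_*d\Delta/10$ edges. Theorem 5, with degree bound $2\Delta$, therefore applies to the subgraph in Lemma 2(b). That subgraph carries at least half the weight of $W$. $\square$

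*Proof of part 3.* Let $\theta=10^{-3}$. Let $P$ be the law of the signs of a centered Gaussian vector with unit variances and all correlations equal to $\theta$.

Fix $\mathcal M\in\mathcal F_S^+$, whose nonempty members are singletons and edges of $E$. We may assume $3w\le d/(50\Delta^2)$. Apply Lemma 2(c) and Lemma 3 with $t=2$. They order the attributes so that each $i$ has a set $N_i$ of at most 8 earlier neighbors among the measured pairs.

We now build a consistent distribution of high entropy. For independent standard Gaussians $\xi_i$, let $z_i=a_{ii}\xi_i+\sum_{j\in N_i}a_{ij}\xi_j$. The coefficients are defined in increasing order of $i$, and then of $j$, by
$$a_{ij}=\frac{\theta-\sum_{l\in N_i\cap N_j}a_{il}a_{jl}}{a_{jj}},\qquad a_{ii}=\Big(1-\sum_{j\in N_i}a_{ij}^2\Big)^{1/2}.$$
Since $32\theta^2\le\theta$, induction gives $0\le a_{ij}\le2\theta$ and $a_{ii}^2\ge1-32\theta^2\ge1/4$. The vector $z$ has unit variances and correlation exactly $\theta$ on each measured pair. Its signs therefore agree with $P$ on $\mathcal M$.

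The divergence of $z$ from a standard Gaussian vector is $-\frac12\sum_i\ln a_{ii}^2\le32\theta^2d$. By data processing and maximality of entropy, $\mathrm{KL}(\hat P_{\mathcal M})\le32\theta^2d$.

Under the uniform distribution, $\mathbb E\exp\big((\sum_ix_i)^2/(4d)\big)\le\sqrt2$. The Gibbs variational inequality then gives
$$\mathbb E_{\hat P_{\mathcal M}}\Big(\sum_ix_i\Big)^2\le4d\big(32\theta^2d+\tfrac12\ln2\big).$$
So the average of $\mathbb Ex_ix_j$ over all pairs is at most $256\theta^2+2/d$ under $\hat P_{\mathcal M}$. Under $P$ it is at least $2\theta/\pi$. Thus $\mathrm{Err}_{\rm all}(P,\hat P_{\mathcal M})\ge\theta/3$ for large $d$. Lemma 2(a) gives $\mathrm{Err}(P,\hat P_{\mathcal M})\ge\theta/12$ once $\Delta$ exceeds a large enough constant. $\square$

**Lemma 2.** For $\Delta$ above an absolute constant, the following hold together with probability at least $3/4$.

- (a) For all $P$ and $Q$, $\ \frac12\mathrm{Err}_{\rm all}-C/\sqrt\Delta\le\mathrm{Err}\le2\,\mathrm{Err}_{\rm all}+C/\sqrt\Delta$.
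- (b) Some subgraph of maximum degree at most $2\Delta$ has at least $\max(|E|/2,\ d\Delta/10)$ edges.
- (c) For $t\in\{2,\epsilon\Delta\}$, every set of $s\le t^2d/(200\Delta^2)$ vertices spans at most $ts$ edges.

*Proof.* Let $M=\mathbb E|E|=\Delta(d-1)/2$. By Chebyshev's inequality, $M/2\le|E|\le2M$ with probability at least $0.99$.

(a) Let $\varsigma_e$ be independent random signs. Symmetrization [19] gives
$$\mathbb E\sup_{P,Q}\Big|\sum_{e\in E}\|P_e-Q_e\|_1-M\,\mathrm{Err}_{\rm all}\Big|\le2\,\mathbb E\sup_{P,Q}\Big|\sum_{e\in E}\varsigma_e\|P_e-Q_e\|_1\Big|.$$
Treat the four cells $\omega$ separately, and remove the inner absolute values by the contraction principle [19] at the cost of a factor 2. What remains is linear in $P$ and $Q$, so it is at most $2\max_x|\sum_{e\in E}\varsigma_e\mathbf 1[x_e=\omega]|$. This is a maximum of $2^d$ Rademacher sums and has expectation $O(\sqrt{Md})=O(M/\sqrt\Delta)$. Markov's inequality gives (a) with additional failure probability $0.05$.

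(b) Delete every edge with an endpoint of degree above $2\Delta$. By Chebyshev's inequality, the expected number deleted is at most $2M\Delta/(\Delta-1)^2$. With probability at least $0.99$, at most $M/4$ are deleted. Then at least $|E|/2\ge M/4\ge d\Delta/10$ edges remain.

(c) For a given $s$, the failure probability is at most
$$\Big(\frac{ed}s\Big)^s\Big(\frac{es\Delta}{2td}\Big)^{ts}\le\Big(\frac{e^3s\Delta^2}{4t^2d}\Big)^s\le\Big(\frac{e^3}{800}\Big)^s,$$
because the second base is below one and $t\ge2$. The sum over $s\ge1$ is below $0.03$ for each $t$. $\square$

**Lemma 3.** Suppose every set of $s\le3w$ vertices of a graph spans at most $ts$ edges. Fix a junction tree whose bags have at most $w$ vertices. Then the vertices can be ordered so that each has at most $4t$ earlier neighbors along covered edges.

*Proof.* It suffices to find, in every nonempty vertex set $X$, a vertex with at most $4t$ covered edges inside $X$. We can then place that vertex last and repeat. If $|X|\le3w$, this follows by averaging.

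Otherwise, restrict the bags to $X$. Choose a lowest bag $K$ such that at least $w$ vertices occur only strictly below $K$. Group these vertices by the child subtree in which they occur. By minimality, each group has fewer than $2w$ vertices. So some union $Y$ of groups satisfies $w\le|Y|\le2w$.

Every covered edge inside $X$ that meets $Y$ lies within $Y\cup K$. This set has at most $\min(3w,2|Y|)$ vertices, so it spans at most $2t|Y|$ edges. Some vertex of $Y$ therefore meets at most $4t$ of them. $\square$
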